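# Efficient PAC Learning for Realizable-Statistic Models without Surrogates: A Dichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

Which assumptions on stochastic labels make efficient learning possible? A *realizable-statistic model* (RSM) assumes only that one vector-valued statistic of the conditional label distribution lies in a known function class. Agarwal (2025) showed that RSMs over linear functions are efficiently learnable when the statistic has a convex strongly proper surrogate loss matched to the link function. We determine which statistics can be learned, and find that no surrogate is needed. A continuous statistic is learnable if and only if its level sets are convex. For twice continuously differentiable statistics with full-rank derivative, this becomes a dichotomy. Either no finite sample suffices, or the RSM is learnable in polynomial time, under every distribution on $p$-dimensional instances, to squared error $\epsilon$ from $O(\min\{p,1/\epsilon\}/\epsilon)$ examples. This rate is optimal and equals that of linear regression. The result covers nonconvex surrogates, non-monotone links, and statistics that have no strongly proper surrogate at all. If learning parity with noise is hard, polynomial-time learnability can fail when the derivative loses rank at a single point. The main step is a geometric theorem: for such smooth statistics, convex level sets guarantee a polynomial test, of degree independent of $\epsilon$, that exposes every wrong forecast with a quadratic margin.

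## 1 Introduction

Much of learning theory looks for assumptions that are weak enough to allow noisy labels and strong enough to allow efficient algorithms. The realizable-statistic models (RSMs) of Agarwal [2] put many such assumptions into one form: a statistic $\tau$ of the conditional label distribution at $x$ belongs to a known class, typically $\{\sigma(Wx)\}$ for a transfer function $\sigma$. The rest of the conditional distribution may vary arbitrarily with $x$, and in general cannot be estimated. It is shown in [2] that such a model is efficiently learnable if $\tau$ has a convex strongly proper composite surrogate with inverse link $\sigma$. This leaves open which statistics are learnable, and whether efficient learning depends on a surrogate.

We answer both questions. A continuous statistic is learnable exactly when its level sets are convex. If the statistic is also smooth with full-rank derivative, then it is learnable in polynomial time at the sample complexity of linear regression, through any smooth, stably invertible link (see Table 1).

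The proof has three components. The first, and the main one, is the construction of a *polynomial separator*. This is a test, polynomial in the unknown index $Wx$, whose correlation with the residual of a forecast bounds the squared error of the forecast's statistic. A separator only has to point in the right direction, so its degree does not depend on $\epsilon$. Polynomial kernel methods such as [21], in contrast, approximate the link itself to accuracy $\epsilon$. The second component produces forecasts that pass all such tests. Here we use defensive forecasting [25, 11], in the form of the reduction of Farina and Perdomo [8]. The idea of learning an index model by passing correlation tests appears for monotone scalar links in [16, 13]. The third component rescales the instances around the current estimate, in the spirit of localization [3], and gives the optimal rate.

Convexity of level sets is Osband's necessary condition for a strictly proper loss to exist [20]. For real-valued statistics it essentially suffices, even for a convex loss [9], but for vector-valued statistics it does not [12]. Noarov and Roth [19] showed that the same condition governs multicalibration of real-valued statistics, and [27] treats multicalibration of vector statistics that can be identified one level at a time. These works do not address efficient recovery of a linear model. The efficient algorithms for generalized linear models in [15, 1, 14] require a conditional mean and a monotone link. The multi-index learner of [6] allows general links but assumes log-concave instances. Minimax estimators for conditional moment restrictions [7] generally lead to nonconvex programs when the restriction is nonlinear.

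**Table 1:** Distribution-free learning to squared error $\epsilon$. The statistic, link, norm bound and confidence are fixed. "Regular" means $C^2$ with full-rank derivative, and LPN is learning parity with noise.

| Statistic | Link | Examples | Time |
|---|---|---|---|
| Mean [15] | Monotone, scalar | $\widetilde O(1/\epsilon^2)$ | Polynomial |
| Has a convex strongly proper surrogate [2] | Matched to the surrogate | $O(1/\epsilon^2)$ | Polynomial |
| **Regular, convex level sets** (Theorem 4) | Any (Section 2.1) | $O(\min\{p,1/\epsilon\}/\epsilon)$ | Polynomial |
| **Continuous, convex level sets** (Theorem 3) | Any | Independent of $p$ | $O_\epsilon(p)$ |
| **Some level set is not convex** (Theorem 3) | Identity | No finite number | — |
| **An injective $C^2$ statistic with one singular point** (Theorem 7) | Identity | Finite | LPN-hard |

**Organization of the paper.** Section 2 states the model and the main theorems. Sections 3 and 4 give applications, and Section 5 gives the hardness results. Proofs are in the Appendix.

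**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, $A^+$ for the pseudoinverse, $t^{\otimes j}$ for a tensor power, and $e_i$ for a standard basis vector. Throughout, $\epsilon,\delta\in(0,1)$.

## 2 Realizable-Statistic Models and Main Results

### 2.1 Linear RSMs

**Problem setup.** Let $\mathcal Y$ be a finite label space and $\phi:\mathcal Y\to\mathbb R^N$ an encoding of the labels. Let $\mathcal P\subseteq\operatorname{conv}\phi(\mathcal Y)$ be compact and convex with nonempty interior. We consider distributions for which
$$b(x):=\mathbf E[\phi(Y)\mid X=x]\in\mathcal P .$$
A *statistic* is a map $\tau:\mathcal P\to\mathbb R^d$. Its *level sets* are the sets $\{b\in\mathcal P:\tau(b)=r\}$.

The statistics of [2] are obtained by taking $\phi$ to be the one-hot encoding with one coordinate dropped and $\mathcal P$ to be the whole simplex. Other choices allow succinct encodings, and statistics defined on only part of the simplex.

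**Links.** A *link* consists of a compact set $U\subset\mathbb R^n$, a Lipschitz $C^1$ map $\sigma:\mathbb R^n\to\mathbb R^d$, and a Lipschitz map $\lambda:\mathbb R^d\to\mathbb R^n$ such that $\lambda(\sigma(t))=t$ for $t\in U$. No monotonicity is assumed. The *identity link* has $\sigma=\lambda=\mathrm{id}$ and $U=\tau(\mathcal P)$. The sigmoid, and the softmax with one logit fixed at zero, give links on any compact $U$. We write $z:=\lambda\circ\tau$.

**The learning problem.** For $B\ge1$, the *linear RSM* consists of all distributions on $\mathbb R^p\times\mathcal Y$ for which some $W^*\in\mathbb R^{n\times p}$ with $\|W^*\|_F\le B$ satisfies, almost surely,
$$\|X\|\le1,\qquad W^*X\in U,\qquad \tau(b(X))=\sigma(W^*X).\tag{1}$$
An algorithm *$(\epsilon,\delta)$-learns* the model if, for every such distribution, with probability at least $1-\delta$ it returns an $f$ with
$$\mathrm{er}[f]:=\mathbf E\|f(X)-W^*X\|^2\le\epsilon .$$
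For $f(x)=Wx$ we write $\mathrm{er}[W]$.

This controls both error measures of [2]. The squared $\tau$-estimation error of $\sigma\circ f$ is at most $\mathrm{Lip}(\sigma)^2\,\mathrm{er}[f]$. If the conditional target regret of a prediction $\mathrm{pred}(r)$ is at most $\kappa\|r-\tau(b)\|$, then by Jensen's inequality the target regret of $\mathrm{pred}\circ\sigma\circ f$ is at most $\kappa\,\mathrm{Lip}(\sigma)\sqrt{\mathrm{er}[f]}$.

An algorithm may depend on $\phi,\mathcal P,\tau$ and the link. Running time counts real arithmetic operations, square roots, projections onto $\mathcal P$, and evaluations of $\phi,\sigma,\lambda,\tau$ and, where used, the first two derivatives of $\tau$.

### 2.2 Main Results

**Definition 1 (Regular statistic).** A statistic is *regular* if it extends to a $C^2$ map on a neighborhood of $\mathcal P$ and its derivative has rank $d$ at every point of $\mathcal P$.

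The next object takes the place of a surrogate loss. In it, $a$ is a forecast of $\phi(Y)$, $b$ is the true conditional mean, and $t$ is the true index.

**Definition 2 (Polynomial separator).** A *separator* of degree $k\ge1$, size $M\ge2$ and slack $\zeta\ge0$ is a map
$$g:\mathcal P\times\mathbb R^n\to\mathbb R^N,\qquad g(a,t)=\sum_{j=0}^kC_j(a)\,t^{\otimes j},$$
with continuous matrix-valued coefficients $C_j$, such that for all $a,b\in\mathcal P$ and $t\in U$,
$$\langle g(a,t),\,b-a\rangle\ \ge\ \|t-z(a)\|^2-M\|\tau(b)-\sigma(t)\|^2-\zeta.\tag{2}$$
We also require $M$ to bound $\|C_j(a)\|$, $\|\phi(y)\|$ and $\|\tau(b)-\sigma(t)\|$ on these sets.

The gradient of a convex surrogate, paired with $z(a)-t$, is a test of this general kind that has degree one in $t$. Our first result says that with higher degrees, convex level sets are enough.

**Theorem 1 (Convex level sets yield separators).** *Let $\tau$ be continuous with convex level sets, and fix any link.*

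*(i) For every $\zeta>0$ there is a separator with slack $\zeta$.*

*(ii) If $\tau$ is regular, there is a separator with slack $0$.*

**Theorem 2 (Separators yield efficient PAC learning).** *There is an absolute constant $c_0$ with the following property. Suppose there is a separator of degree $k$, size $M$ and slack at most $\epsilon/(256B^2)$. Put $K=(MB)^{c_0k}$. Then the linear RSM can be $(\epsilon,\delta)$-learned from*
$$m=\left\lceil K\,\frac{\min\{p,1/\epsilon\}}{\epsilon}\,\ln\frac2\delta\right\rceil$$
*examples. The algorithm returns a matrix $\widehat W$ with $\|\widehat W\|_F\le B$. It uses $\mathrm{poly}(N,(n+1)^k,K)\cdot(m^2p+m^3)$ operations and evaluations of the $C_j$.*

*The guarantee still holds if the last condition in (1) is weakened to $\mathbf E\|\tau(b(X))-\sigma(W^*X)\|^2\le\epsilon/K$.*

These two theorems lead to the characterization and to the optimal rate.

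**Theorem 3 (Characterization of learnable statistics).** *For a continuous statistic $\tau$, the following are equivalent.*

*(a) Every level set of $\tau$ is convex.*

*(b) For the identity link, $p=2$ and all $B,\epsilon,\delta$, some algorithm $(\epsilon,\delta)$-learns the linear RSM from a finite sample, with no restriction on its running time or output.*

*(c) For every link and all $B,\epsilon,\delta$, the linear RSM can be $(\epsilon,\delta)$-learned from a number of examples independent of $p$, in time linear in $p$.*

**Theorem 4 (Polynomial time at the optimal rate).** *Let $\tau$ be regular with convex level sets, and fix any link. There is a constant $c$, depending only on $\phi,\mathcal P,\tau$ and the link, such that the following hold.*

*(i) The linear RSM can be $(\epsilon,\delta)$-learned from*
$$m=\left\lceil cB^c\,\frac{\min\{p,1/\epsilon\}}{\epsilon}\,\ln\frac2\delta\right\rceil$$
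*examples in time $cB^c(m^2p+m^3)$. The output is a matrix of Frobenius norm at most $B$.*

*(ii) If the bounds on $\|X\|$ and $\|W^*\|_F$ are dropped, the model can be $(\epsilon,\delta)$-learned from $cp^c\epsilon^{-1}\ln\frac{2}{\epsilon\delta}$ examples in time polynomial in $p$, $1/\epsilon$ and $\ln(1/\delta)$.*

*(iii) For the identity link, $p\ge2$, $B\ge2\max_{\mathcal P}\|\tau\|$ and $\epsilon\le1/c$, every $(\epsilon,1/16)$-learner needs at least $\min\{p,1/\epsilon\}/(c\epsilon)$ examples.*

Thus a regular statistic is either unlearnable or learnable in polynomial time at the minimax rate of bounded linear regression [22]. The exponents of $p$ and $1/\epsilon$ in part (i) are the same for all statistics.

## 3 Nonconvex Surrogates and Estimating Equations

Statistics are commonly specified either as minimizers of an expected loss or as roots of an expected equation. Both descriptions force convex level sets.

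**Theorem 5 (PAC learning with nonconvex surrogates and estimating equations).** *The conclusions of Theorem 4 hold, for every link, in each of the following cases.*

*(i) The statistic $\tau$ is regular and has a strongly proper composite surrogate in the sense of [2], convex or not.*

*(ii) There are a compact set $\mathcal C\subset\mathbb R^d$ and a $C^2$ map $V:\mathbb R^d\times\mathbb R^N\to\mathbb R^d$, affine in its second argument, with the following property. For each $b\in\mathcal P$, the point $\tau(b)$ is the only root of $V(\cdot,b)$ in $\mathcal C$, it lies in the interior of $\mathcal C$, and both $\partial_rV$ and $\partial_bV$ have rank $d$ at $(\tau(b),b)$.*

For regular statistics, part (i) removes two requirements of [2]: that the surrogate be convex, and that it be matched to the link. Part (ii) concerns conditional moment restrictions
$$\mathbf E\big[V(\sigma(W^*X),\phi(Y))\mid X\big]=0 .$$
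It says that nondegenerate identification at each single $x$ implies polynomial-time learning in high dimension.

As a simple example, let $\mathcal Y=\{0,1,2,3\}$. The variance is regular but has nonconvex level sets, so a linear model for it alone is unlearnable. The pair consisting of the mean and the variance is efficiently learnable through every link.

## 4 Ranking from Pairwise Comparisons

The constant in Theorem 4 comes from a compactness argument. When a separator is explicit, Theorem 2 also gives polynomial dependence on the size of a structured label. We illustrate this with a statistic for which no surrogate exists.

Let a label be a tournament on $s\ge3$ items, encoded by the indicators that $i$ beats $j$ for $i<j$. Take $\mathcal P=[0,1]^{\binom s2}$ and set $b_{ji}=1-b_{ij}$. Let $\mathsf T(b)$ be the column-stochastic matrix with off-diagonal entries $b_{ij}/s$. For a restart probability $\alpha\in(0,1)$, define
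$$A(b)=I-(1-\alpha)\mathsf T(b),\qquad \tau^{\mathrm{RC}}(b)=\frac\alpha sA(b)^{-1}\mathbf 1 .$$
This is the vector of Rank Centrality scores [18], with restarts. The RSM assumes that these scores are linear in $x$. It makes no other assumption on the comparison probabilities, which may contain cycles.

**Theorem 6 (PAC learning of Rank Centrality scores).**

*(i) With the identity link, the linear RSM for $\tau^{\mathrm{RC}}$ can be $(\epsilon,\delta)$-learned from $\mathrm{poly}(s,1/\alpha,B)\cdot\min\{p,1/\epsilon\}\,\epsilon^{-1}\ln(2/\delta)$ examples, in time polynomial in this number and $p$.*

*(ii) The statistic $\tau^{\mathrm{RC}}$ has no strongly proper composite surrogate, convex or not, in any dimension.*

## 5 Computational Limits

In *learning parity with noise* (LPN) [4], one must recover $S\subseteq[q]$ from examples $(x',y)$. Here $x'$ is uniform on $\{0,1\}^q$, and $y$ is $(-1)^{\sum_{i\in S}x'_i}$ with its sign flipped independently with probability $1/4$. In *$k$-sparse LPN*, $|S|\le k$, and known algorithms take time $q^{\Omega(k)}$ [24]. Below, a learner's running time also bounds the time to evaluate its hypothesis.

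**Theorem 7 (Limits of Theorem 4).** *Take four labels, the identity link and $\delta=1/10$.*

*(i) There is an injective $C^2$ statistic, with derivative of full rank except at one point, for which a $\mathrm{poly}(p,1/\epsilon)$-time learner with $B=1$ would solve LPN in polynomial time.*

*(ii) For every $k$ there is an injective regular statistic for which a learner running in time $O_k((pB/\epsilon)^c)$ would solve $k$-sparse LPN in time $O_k(q^{3c/2+2})$.*

Injective statistics have convex level sets. Under the usual hardness assumptions, therefore, the rank condition cannot simply be dropped, and the exponent of $B$ in Theorem 4(i) must depend on the statistic.

## 6 Conclusion

For continuous statistics, learnability of linear RSMs is decided by the convexity of the level sets. For regular statistics, the same condition gives polynomial time and optimal dependence of the sample size on $p$ and $\epsilon$, whether or not a surrogate exists.

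Our general constants are not explicit. They depend on the label space and on the compact index set $U$, so the explicit bounds of [2] can be better when these grow. For continuous statistics that are not regular, we characterize learnability but not polynomial dependence on $1/\epsilon$. Discontinuous statistics, such as the mode, are outside our scope.

# Appendix

Appendices A–D contain the proofs for Sections 2–5, in that order.

## A Supplement to Section 2 (Main Results)

### A.1 Proof of Theorem 1

In this subsection, $C$ denotes constants that are uniform over $a,b\in\mathcal P$ and $t\in U$.

**Lemma 1 (Polynomial selection).** *Let $Z\subset\mathbb R^{N'}\times\mathbb R^N$ be compact. Suppose each fiber $Z_w=\{v:(w,v)\in Z\}$ is convex and does not contain $0$. Then some polynomial map $Q$ satisfies $\langle Q(w),v\rangle\ge1$ on $Z$.*

*Proof.* For a nonempty fiber, let $v_w$ be its point of least norm and put $\gamma_w=3v_w/\|v_w\|^2$. Then $\langle\gamma_w,v\rangle\ge3$ on $Z_w$. By compactness, $\langle\gamma_w,v\rangle>2$ on $Z_{w'}$ for all $w'$ near $w$. A partition of unity gives a continuous map $Q_0$ on the projection of $Z$ with $\langle Q_0(w),v\rangle\ge2$ on $Z$. A sufficiently close uniform polynomial approximation of $Q_0$ has the required property. ∎

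*Proof of Theorem 1(i).* Choose $\beta>0$ with $9\beta^2\le\zeta/4$. Apply Lemma 1 to
$$Z=\{((a,t),\,b-a):\ a,b\in\mathcal P,\ t\in U,\ \tau(b)=\sigma(t),\ \|t-z(a)\|\ge\beta\}.$$
The nonempty fibers are translates of level sets. They omit $0$, because $\tau(a)=\sigma(t)$ implies $z(a)=t$. For a large integer $l$, put
$$g(a,t)=\big(\|t-z(a)\|/(2\beta)\big)^{2l}\,Q(a,t).$$
Suppose $\tau(b)=\sigma(t)$. There are three cases.

- If $\|t-z(a)\|\le\beta$, then $\langle g,b-a\rangle\ge-C4^{-l}\ge-\zeta/4$.
- If $\beta\le\|t-z(a)\|\le3\beta$, then $\langle g,b-a\rangle\ge0$.
- If $\|t-z(a)\|\ge3\beta$, then $\langle g,b-a\rangle\ge(3/2)^{2l}\ge\|t-z(a)\|^2$.

So the continuous function $\Xi=\langle g,b-a\rangle-\|t-z(a)\|^2$ is at least $-\zeta/2$ whenever $\tau(b)=\sigma(t)$. On the compact set $\{\Xi\le-\zeta\}$, the quantity $\|\tau(b)-\sigma(t)\|$ is therefore bounded away from zero. Since $\Xi$ is bounded, (2) holds for large $M$. ∎

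To remove the slack we must understand how neighboring level sets lie relative to each other, including on the boundary of $\mathcal P$. From now on $\tau$ is regular with convex level sets. Let $J(a)$ be its derivative and $H_a[\cdot,\cdot]$ its second derivative, a symmetric bilinear map into $\mathbb R^d$. The right inverse $J(a)^+$ is continuous on $\mathcal P$.

**Lemma 2 (Rigidity of convex level sets).** *There is a continuous map $G:\mathcal P^2\to\mathbb R^{d\times d}$ such that*
$$\tau(b)-\tau(a)=G(a,b)\,J(a)(b-a).\tag{3}$$
*If $\tau(a)=\tau(b)$, then $G(a,b)$ is invertible and*
$$G(a,b)^{-1}u=u-H_a[J(a)^+u,\ b-a]\qquad\text{for all }u\in\mathbb R^d.\tag{4}$$

*Proof.* **Step 1: the second derivative vanishes along the kernel.** Let $c$ be interior to $\mathcal P$. By the implicit function theorem, its level set is locally a graph $\{c+v+f(v)\}$ over small $v\in\ker J(c)$, with $f(v)\perp\ker J(c)$. By convexity, $\tau$ is constant on the segment from $c$ to $c+v+f(v)$. Hence $J(c)f(v)=0$, and so $f(v)=0$. It follows that $H_c[v,v]=0$ for $v\in\ker J(c)$.

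With $\Pi_c=I-J(c)^+J(c)$, this reads $H_c[\Pi_cv,\Pi_cv]=0$ for all $v$. By continuity it holds at every $c\in\mathcal P$. Therefore
$$H_c[v,v]=H_c[v-\Pi_cv,\ v+\Pi_cv]=E(c,v)\,J(c)v,$$
where $E(c,v)$ is the $d\times d$ matrix defined by $E(c,v)u=H_c[J(c)^+u,\ v+\Pi_cv]$. It is continuous in $c$ and linear in $v$.

**Step 2: construction of $G$.** Put $v=b-a$ and $c_s=a+sv$ for $s\in[0,1]$. The vector $y(s)=J(c_s)v$ satisfies $y'=H_{c_s}[v,v]=E(c_s,v)y$. Let $\Phi$ solve
$$\Phi'(s)=E(c_s,v)\Phi(s),\qquad\Phi(0)=I,$$
and set $G(a,b)=\int_0^1\Phi(s)\,ds$. This is continuous in $(a,b)$. Integrating $y(s)=\Phi(s)y(0)$ gives (3).

**Step 3: invertibility.** Suppose $\tau(a)=\tau(b)$, so that $J(a)(b-a)=0$ by convexity. For $b'\in\mathcal P$, apply (3) to $a$ and $b+\eta(b'-b)$, divide by $\eta$, and let $\eta\downarrow0$. This gives
$$J(b)(b'-b)=G(a,b)J(a)(b'-b).$$
The vectors $b'-b$ span $\mathbb R^N$, so $J(b)=G(a,b)J(a)$. Since $J(b)$ has rank $d$, the matrix $G(a,b)$ is invertible.

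**Step 4: the inverse is affine along the segment.** Continue to assume $\tau(a)=\tau(b)$, and write $G_s=G(a,c_s)$. Step 3 applies to $(a,c_s)$. So $G_s$ is invertible, $J(c_s)=G_sJ(a)$, and $G_s=J(c_s)J(a)^+$ is $C^1$ on $[0,1]$ with $G_0=I$.

Since $E$ is linear in $v$, rescaling the differential equation gives $sG_s=\int_0^s\Phi$. Thus $\Phi=G_s+sG_s'$, and $G_s$ is $C^2$ on $(0,1]$. Along the segment, $\Pi_{c_s}v=v$, so
$$E(c_s,v)=2\Big(\frac{d}{ds}J(c_s)\Big)J(c_s)^+=2G_s'G_s^{-1}.$$
The equation for $\Phi$ becomes
$$2G_s'+sG_s''=2G_s'G_s^{-1}(G_s+sG_s').$$
Hence $G_s''=2G_s'G_s^{-1}G_s'$, which is equivalent to $(G_s^{-1})''=0$. It follows that $G_1^{-1}=I-G_0'$. Finally, $G_0'u=H_a[J(a)^+u,v]$, which proves (4). ∎

**Lemma 3 (A test with quadratic margin).** *There is a map $F:\mathcal P\times\mathbb R^d\to\mathbb R^N$, polynomial in its second argument with continuous coefficients, with the following property. For every $\rho>0$ there is a $K_\rho$ such that, for all $a,b\in\mathcal P$ and $\|w\|\le\rho$,*
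$$\langle F(a,w),b-a\rangle\ge\tfrac14\|u\|^2-K_\rho\|w-u\|^2,\qquad\text{where }u=\tau(b)-\tau(a).$$

*Proof.* Define $F_0$ by requiring, for all $v\in\mathbb R^N$,
$$\langle F_0(a,w),v\rangle=\big\langle w,\ J(a)v+H_a[J(a)^+w,v]\big\rangle .$$
Now take $v=b-a$. By (4), continuity, and compactness of $\mathcal P^2$, there is a $\beta>0$ such that whenever $\|u\|\le3\beta$, the matrix $G(a,b)$ is invertible and
$$\big\|G(a,b)^{-1}+H_a[J(a)^+\,\cdot\,,v]-I\big\|\le\tfrac14 .$$
For such pairs, (3) gives $J(a)v=G(a,b)^{-1}u$, and hence
$$\langle F_0(a,u),v\rangle\ge\tfrac34\|u\|^2 .\tag{5}$$
For these pairs we also obtain
$$\|J(a)v\|\le C\|u\|.\tag{6}$$
After enlarging $C$, (6) holds for the pairs with $\|u\|>3\beta$ as well.

Apply Lemma 1 to the set of all $((a,u),b-a)$ with $a,b\in\mathcal P$, $u=\tau(b)-\tau(a)$ and $\|u\|\ge\beta$. Its nonempty fibers are translated level sets that omit $0$. With the resulting $Q$ and a large integer $l\ge1$, put
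$$F(a,w)=F_0(a,w)+\big(\|w\|/(2\beta)\big)^{2l}Q(a,w),\qquad h(w)=\langle F(a,w),v\rangle .$$
We claim that $h(u)\ge\frac12\|u\|^2$.

- If $\|u\|\le\beta$, the second term contributes at most $C4^{-l}\|u\|^2/\beta^2\le\frac14\|u\|^2$ in absolute value, and (5) applies.
- If $\beta\le\|u\|\le3\beta$, the second term is nonnegative, and (5) applies.
- If $\|u\|\ge3\beta$, then $h(u)\ge(3/2)^{2l}-C\ge\|u\|^2$.

Fix such an $l$. We may assume $\rho\ge\operatorname{diam}\tau(\mathcal P)$. The Hessian of $h$ is uniformly bounded on the ball of radius $\rho$, and $\nabla h(0)=J(a)v$. So (6) gives $\|\nabla h(u)\|\le C\|u\|$. By Taylor's theorem and the AM–GM inequality,
$$h(w)\ge\tfrac12\|u\|^2-C\|u\|\,\|w-u\|-C\|w-u\|^2\ge\tfrac14\|u\|^2-K_\rho\|w-u\|^2.\qquad∎$$

*Proof of Theorem 1(ii).* Let $\Lambda\ge1$ be a Lipschitz constant of $\lambda$, and fix a closed ball containing $U\cup z(\mathcal P)$. For $\eta\in(0,1]$, the $C^1$ form of the Weierstrass theorem gives a polynomial map $S$ with $\|DS-D\sigma\|\le\eta$ on this ball. Put
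$$w(a,t)=\sigma(z(a))+S(t)-S(z(a))-\tau(a).$$
Then $\|w(a,t)-(\sigma(t)-\tau(a))\|\le\eta\|t-z(a)\|$. In particular, $\|w\|\le\rho$ on $\mathcal P\times U$ for some $\rho$ that does not depend on $\eta$.

Write $u=\tau(b)-\tau(a)$ and $\xi=\|\tau(b)-\sigma(t)\|$. Since $t=\lambda(\sigma(t))$,
$$\|t-z(a)\|\le\Lambda(\|u\|+\xi),\qquad\|w(a,t)-u\|\le\eta\|t-z(a)\|+\xi .$$
Lemma 3 now gives
$$\langle F(a,w(a,t)),b-a\rangle\ge\Big(\frac1{8\Lambda^2}-2K_\rho\eta^2\Big)\|t-z(a)\|^2-\Big(\frac14+2K_\rho\Big)\xi^2 .$$
Choose $\eta$ with $2K_\rho\eta^2\le1/(16\Lambda^2)$. Then $g(a,t)=16\Lambda^2F(a,w(a,t))$ is a separator with slack $0$. ∎

In both parts of the theorem, the coefficients of $g(a,\cdot)$ are computed from fixed polynomials by a constant number of the operations allowed in Section 2.1.

### A.2 Proof of Theorem 2

We use two standard facts.

**Fact 1 (Projected gradient ascent [26]).** Consider a closed convex set of diameter at most $\rho$, and possibly adaptive vectors $v_l$ with $\sum_l\|v_l\|^2\le V^2$. Started in the set, the iterates $a_{l+1}=\mathrm{Proj}(a_l+(\rho/V)v_l)$ satisfy $\sum_l\langle v_l,b-a_l\rangle\le\rho V$ for every $b$ in the set.

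**Fact 2 (Hilbert space concentration [23, Lemma 2]).** Let $Z_1,\dots,Z_m$ be i.i.d. in a Hilbert space with $\|Z_i\|\le A$. With probability at least $1-\delta$,
$$\Big\|\frac1m\sum_iZ_i-\mathbf EZ_1\Big\|\le\frac{2A\ln(2/\delta)}m+\sqrt{\frac{2\,\mathbf E\|Z_1\|^2\ln(2/\delta)}m}.$$

The algorithm proceeds in stages, each of which halves the error bound.

**Lemma 4 (One stage).** *There is a $K_2\le(MB)^{O(k)}$ with the following property. Let $\nu\in(0,1]$ and $\delta'\in(0,1)$, and put $p_\nu=\min\{p,1/\nu\}$ and $\ell=\ln(6/\delta')$. Suppose that*
$$\zeta\le\nu/16,\qquad \mathbf E\|\tau(b(X))-\sigma(W^*X)\|^2\le\nu/K_2 .$$
*Let $W_0$ satisfy $\|W_0\|_F\le B$ and $\mathrm{er}[W_0]\le16B^2\nu$. From $m=\lceil K_2p_\nu\ell/\nu\rceil$ fresh examples, one can compute $W_1$ with $\|W_1\|_F\le B$ such that $\mathrm{er}[W_1]\le8B^2\nu$ with probability at least $1-\delta'$.*

*Proof.* Let the examples be $(x_i,y_i)$. Write
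$$b_i=b(x_i),\qquad\Sigma=\mathbf EXX^\top,\qquad\widehat\Sigma=\frac1m\sum_ix_ix_i^\top .$$

**Step 1: two events concerning the instances.** The vector $X'=(\Sigma+\nu I)^{-1/2}X$ satisfies $\|X'\|^2\le1/\nu$ and $\mathbf E\|X'\|^2\le p_\nu$. Apply Fact 2 to $X'X'^\top$ in the Frobenius norm. With probability at least $1-\delta'/3$, the deviation is at most $2/K_2+\sqrt{2/K_2}$, which is at most $\frac12$ for $K_2\ge32$. On this event,
$$\tfrac12(\Sigma+\nu I)\preceq\widehat\Sigma+\nu I\preceq\tfrac32(\Sigma+\nu I).\tag{7}$$
Apply Fact 2 also to the scalar $\|\tau(b(X))-\sigma(W^*X)\|^2\in[0,M^2]$. With probability at least $1-\delta'/3$,
$$\frac1m\sum_i\|\tau(b_i)-\sigma(W^*x_i)\|^2\le\frac{2\nu}{K_2}+\frac{3M^2\ell}m\le\frac{5M^2\nu}{K_2}.\tag{8}$$
Condition on instances satisfying (7) and (8). The vectors $\phi(y_i)$ are then independent with means $b_i$.

**Step 2: rescaling and lifting.** Define
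$$\tilde x_i=\sqrt\nu\,(\widehat\Sigma+\nu I)^{-1/2}x_i,\qquad\Delta=(W^*-W_0)(\widehat\Sigma+\nu I)^{1/2}/\sqrt\nu .$$
Then $W^*x_i=W_0x_i+\Delta\tilde x_i$ and $\|\tilde x_i\|\le1$. Moreover,
$$\sum_i\|\tilde x_i\|^2=m\nu\operatorname{tr}\big(\widehat\Sigma(\widehat\Sigma+\nu I)^{-1}\big)\le m\nu p_\nu .\tag{9}$$
By (7), $\|\Delta\|_F^2\le\frac32(\mathrm{er}[W_0]/\nu+4B^2)\le(6B)^2$.

Expand the separator around the current prediction:
$$g(a,W_0x_i+v)=g(a,W_0x_i)+\sum_{j=1}^kC_{ij}(a)v^{\otimes j},\qquad\|C_{ij}(a)\|\le2^{k+1}MB^k .$$
For $\Theta=(\Theta_1,\dots,\Theta_k)$ with $\Theta_j\in\mathbb R^{n^j\times p^j}$, put
$$L_i(a)\Theta=\sum_{j=1}^kC_{ij}(a)\,\Theta_j\,\tilde x_i^{\otimes j},\qquad g_i(a;\Theta)=g(a,W_0x_i)+L_i(a)\Theta .$$
Give $\Theta$ the Euclidean norm of its entries, and let $R=k(6B)^k$. The point $\Theta^*=(\Delta^{\otimes j})_{j=1}^k$ satisfies
$$\|\Theta^*\|\le R,\qquad g_i(a;\Theta^*)=g(a,W^*x_i).$$
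Since the sum defining $L_i$ starts at $j=1$, there is a $K_1\le(MB)^{O(k)}$ such that
$$\|L_i(a)\|\le K_1\|\tilde x_i\|,\qquad\|g_i(a;\Theta)\|\le K_1\quad\text{for }\|\Theta\|\le R .$$

**Step 3: forecasting.** The two loops below follow the scheme of [8]. Start with $\Theta^1=0$ and let $T=\lceil(32MK_1/\nu)^2\rceil$.

In round $i$, before using $y_i$, run Fact 1 on $\mathcal P$ for $T$ steps. At the iterate $a_{il}$ use the vector $g_i(a_{il};\Theta^i)$. Define
$$f_i(\Theta,b)=\frac1T\sum_{l=1}^T\langle g_i(a_{il};\Theta),\,b-a_{il}\rangle,\qquad\hat z_i=\frac1T\sum_{l=1}^Tz(a_{il}).$$
Since $\operatorname{diam}\mathcal P\le2M$ and $b_i\in\mathcal P$,
$$f_i(\Theta^i,b_i)\le2MK_1/\sqrt T\le\nu/16 .\tag{10}$$
Then obtain $\Theta^{i+1}$ by one step of Fact 1 on the ball of radius $R$, using the gradient of the affine function $f_i(\cdot,\phi(y_i))$. This gradient has norm at most $2MK_1\|\tilde x_i\|$. By (9) we may take $V=2MK_1\sqrt{m\nu p_\nu}$, and so
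$$\sum_i\big[f_i(\Theta^*,\phi(y_i))-f_i(\Theta^i,\phi(y_i))\big]\le4RMK_1\sqrt{m\nu p_\nu}.\tag{11}$$

**Step 4: the forecasts reveal the indices.** Replacing $\phi(y_i)$ by $b_i$ changes the $i$th summand of (11) by
$$\frac1T\sum_l\big\langle L_i(a_{il})(\Theta^*-\Theta^i),\ b_i-\phi(y_i)\big\rangle .$$
Given the instances, $\Theta^i$ and the $a_{il}$ depend only on earlier labels. These changes are therefore martingale differences, bounded in absolute value by $4RMK_1\|\tilde x_i\|$. By Azuma's inequality and (9), with probability at least $1-\delta'/3$ their sum is at most $4RMK_1\sqrt{2m\nu p_\nu\ell}$. Together with (10) and (11), this gives
$$\frac1m\sum_if_i(\Theta^*,b_i)\le\frac\nu{16}+12RMK_1\sqrt{\frac{\nu p_\nu\ell}m}\le\frac\nu{16}+\frac{12RMK_1\nu}{\sqrt{K_2}} .$$
On the other hand, (2) and Jensen's inequality give
$$f_i(\Theta^*,b_i)\ge\|W^*x_i-\hat z_i\|^2-M\|\tau(b_i)-\sigma(W^*x_i)\|^2-\zeta .$$
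Using (8), and choosing $K_2\le(MB)^{O(k)}$ large enough, we obtain
$$\frac1m\sum_i\|W^*x_i-\hat z_i\|^2\le\nu\Big(\frac18+\frac{12RMK_1}{\sqrt{K_2}}+\frac{5M^3}{K_2}\Big)\le\frac\nu4 .\tag{12}$$

**Step 5: least squares.** Let $W_1$ minimize $\frac1m\sum_i\|Wx_i-\hat z_i\|^2$ over $\|W\|_F\le B$ to within $\nu/4$. By (12), its objective value is at most $\nu/2$. Hence
$$\frac1m\sum_i\|(W_1-W^*)x_i\|^2\le\frac{3\nu}2 .$$
By (7), $\Sigma\preceq2\widehat\Sigma+\nu I$. Therefore $\mathrm{er}[W_1]\le3\nu+4B^2\nu\le8B^2\nu$. ∎

*Proof of Theorem 2.* Let $j_*$ be the least integer with $8B^22^{-j_*}\le\epsilon$. Start from $W=0$, whose error is at most $B^2$. Apply Lemma 4 for $j=0,\dots,j_*$ with
$$\nu=2^{-j},\qquad\delta'=\delta\,2^{j-j_*-1}.$$
Every stage has $\nu>\epsilon/(16B^2)$. So the conditions on slack and misspecification hold once $K\ge16B^2K_2$. The failure probabilities sum to less than $\delta$, and the final error is at most $\epsilon$. The number of examples is
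$$O\Big(K_2\min\{p,2^{j_*}\}\sum_{j\le j_*}2^j\Big(j_*-j+\ln\frac2\delta\Big)\Big)=O\Big(K_2B^4\,\frac{\min\{p,1/\epsilon\}}\epsilon\ln\frac2\delta\Big).$$

It remains to bound the running time. The tensors $\Theta_j$ are never stored. Each iterate has the form $\Theta_j=\sum_i\alpha_{ij}(\tilde x_i^{\otimes j})^\top$ with $\alpha_{ij}\in\mathbb R^{n^j}$. Evaluating $\Theta_j\tilde x_i^{\otimes j}$ and updating $\|\Theta\|$ require only the inner products $\langle\tilde x_i,\tilde x_{i'}\rangle$, and projection rescales the coefficients.

Suppose a stage has $m'$ examples with Gram matrix $\Gamma$. The required inner products are the entries of $\nu\Gamma(\Gamma/m'+\nu I)^{-1}$, which costs $O(m'^2p+m'^3)$ to compute. Each round has $T\le\mathrm{poly}(K)/\epsilon^2$ inner steps. Step 5 takes $O(B^2/\nu)$ projected gradient steps, each costing $O(m'pn)$. The sample bound $m$ in the theorem is at least $1/\epsilon$, so summing over the stages gives the stated time. ∎

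### A.3 Proof of Theorem 3

For (a)⇒(c), apply Theorem 1(i) with $\zeta=\epsilon/(256B^2)$, and then Theorem 2. The separator does not depend on $p$. The implication (c)⇒(b) is immediate.

For (b)⇒(a), suppose $\tau(b_0)=\tau(b_1)=r$, while $b_\theta=(1-\theta)b_0+\theta b_1$ has $\tau(b_\theta)=r'\ne r$ for some $\theta\in(0,1)$. Choose label distributions $\pi_0,\pi_1$ under which $\phi(Y)$ has means $b_0,b_1$. Let $X$ be uniform on the $T$ points $(1,i/T)/\sqrt2$, $i\in[T]$. Consider two experiments.

1. Every point has label distribution $(1-\theta)\pi_0+\theta\pi_1$.
2. Before sampling, each point is independently assigned $\pi_1$ with probability $\theta$, and $\pi_0$ otherwise.

For $B\ge\sqrt2\max\|\tau\|$, all these distributions lie in the linear RSM. The target is the constant $r'$ in the first experiment and the constant $r$ in the second.

Given that no instance is repeated, a sample of size $m$ has the same law in both experiments. So the total variation distance is at most $m^2/T$. If $\epsilon<\|r-r'\|^2/4$, no hypothesis has error at most $\epsilon$ for both targets. An $(\epsilon,1/4)$-learner therefore needs $m^2/T\ge1/2$. Since $T$ is arbitrary, no finite $m$ suffices. ∎

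### A.4 Proof of Theorem 4

**Part (i)** follows from Theorems 1(ii) and 2. The degree and size of the separator do not depend on $p,B,\epsilon,\delta$.

**Part (ii).** Let $\rho\ge1$ bound the norm on $U$, and draw $m_0$ instances. Khachiyan's algorithm [17], run in their span, finds in polynomial time a probability vector $w$ such that $\Sigma_0=\sum_iw_ix_ix_i^\top$ satisfies $x_i^\top\Sigma_0^+x_i\le2p$ for every $i$. All the drawn instances thus lie in
$$\mathcal E=\{x\in\operatorname{range}\Sigma_0:\ x^\top\Sigma_0^+x\le2p\}.$$
Sets of this form are defined by two quadratic inequalities, so they have VC dimension $O(p^2)$. By the bound for consistent hypotheses [5], taking $m_0=O_\rho(p^2\epsilon^{-1}\ln\frac2{\epsilon\delta})$ ensures
$$\mathbf P(X\notin\mathcal E)\le\epsilon/(2\rho^2)$$
with probability at least $1-\delta/3$.

Factor $\Sigma_0=LL^\top$ with $L$ of full column rank. On $\mathcal E$, the map $x\mapsto x'=L^+x/\sqrt{2p}$ is injective and $\|x'\|\le1$. Moreover $W^*x=W'x'$ for $W'=\sqrt{2p}\,W^*L$, and
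$$\|W'\|_F^2=2p\sum_iw_i\|W^*x_i\|^2\le2p\rho^2 .$$
Apply part (i), with parameters $(\epsilon/2,\delta/3)$ and $B=\rho\sqrt{2p}$, to transformed fresh examples that fall in $\mathcal E$. If it requires $m$ examples, then $O(m+\ln(3/\delta))$ draws supply them with probability at least $1-\delta/3$. Predict $\widehat Wx'$ on $\mathcal E$ and $0$ elsewhere. The error is at most $\epsilon/2+\rho^2\,\mathbf P(X\notin\mathcal E)\le\epsilon$.

**Part (iii).** We use Assouad's method. Fix an interior point $b_0$ of $\mathcal P$ and put $r_0=\tau(b_0)$. The point $b_0$ is the mean of $\phi$ under a label distribution of full support. The map from label distributions to $\tau$ has surjective derivative there. So for small $|h|$ there is a $C^1$ curve $\pi_h$ of label distributions with statistic $r_0+he_1$. It satisfies $\mathrm{KL}(\pi_h\|\pi_{-h})\le Ch^2$.

Take $h=4\sqrt\epsilon$ and $q=\min\{p-1,\lfloor1/(64\epsilon)\rfloor\}$. Let $X$ be uniform on the points $(e_i+e_p)/\sqrt2$, $i\in[q]$. For $\omega\in\{\pm1\}^q$, give the $i$th point the label distribution $\pi_{\omega_ih}$. This is a linear RSM with
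$$\|W^*\|_F^2=2\|r_0\|^2+2qh^2\le B^2/2+1/2\le B^2 .$$
Thresholding a hypothesis of error at most $\epsilon$ recovers all but an $\epsilon/h^2=1/16$ fraction of the signs. So an $(\epsilon,1/16)$-learner gets an expected fraction of at most $1/8$ of them wrong.

Two sign vectors that differ in one place give sample laws with KL divergence at most $Cmh^2/q$. By Pinsker's inequality, for uniform $\omega$ the expected fraction of wrong signs is at least
$$\tfrac12\Big(1-\sqrt{Cmh^2/(2q)}\Big).$$
Hence $m=\Omega(q/\epsilon)$. ∎

## B Supplement to Section 3 (Nonconvex Surrogates and Estimating Equations)

For a label distribution $\pi$, write $\tau(\pi)$ for $\tau(\mathbf E_\pi\phi(Y))$. Composing a strongly proper composite surrogate [2, Definition 3] with its own link gives a real-valued loss $\psi$ and a $\gamma>0$ such that
$$\mathbf E_{Y\sim\pi}\big[\psi(Y,r)-\psi(Y,\tau(\pi))\big]\ge\tfrac\gamma2\|r-\tau(\pi)\|^2\tag{13}$$
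for all $r\in\tau(\mathcal P)$ and all $\pi$ with $\mathbf E_\pi\phi(Y)\in\mathcal P$.

*Proof of Theorem 5.* (i) We repeat Osband's argument [20]. If $\tau(\pi_0)=\tau(\pi_1)=r$, then $r$ minimizes the expected loss under both distributions, and hence under any mixture $\pi$. By (13), $\tau(\pi)=r$. So the level sets are convex.

(ii) Each nonempty level set is the intersection of $\mathcal P$ with an affine subspace, and so is convex. Fix $b\in\mathcal P$. By the implicit function theorem and compactness of $\mathcal C$, for every $b'$ near $b$ the map $V(\cdot,b')$ has exactly one root in $\mathcal C$, and this root is $C^2$ in $b'$. This extends $\tau$ to a neighborhood of $\mathcal P$. Its derivative $-(\partial_rV)^{-1}\partial_bV$ has rank $d$ on $\mathcal P$, so $\tau$ is regular.

In both cases Theorem 4 applies. ∎

## C Supplement to Section 4 (Ranking from Pairwise Comparisons)

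Write $\tau=\tau^{\mathrm{RC}}$.

*Proof of Theorem 6(i).* Put
$$V(t,b)=A(b)t-\tfrac\alpha s\mathbf 1=A(b)(t-\tau(b)).$$
Since $\mathsf T(b)$ is column-stochastic, $\alpha\|v\|_1\le\|A(b)v\|_1\le2\|v\|_1$. Therefore
$$\frac\alpha{\sqrt s}\|t-\tau(b)\|\le\|V(t,b)\|\le2\sqrt s\,\|t-\tau(b)\|.$$
The difference $V(t,a)-V(t,b)$ is bilinear in $t$ and $b-a$. So the identity
$$\langle g(a,t),b-a\rangle=\frac{2s}{\alpha^2}\big\langle V(t,a),\ V(t,a)-V(t,b)\big\rangle$$
defines a map $g$ of degree two in $t$. Its coefficients are computable in time $\mathrm{poly}(s)$ and have norm $\mathrm{poly}(s,1/\alpha)$. The right-hand side is at least
$$\frac s{\alpha^2}\big(\|V(t,a)\|^2-\|V(t,b)\|^2\big)\ge\|t-\tau(a)\|^2-\frac{4s^2}{\alpha^2}\|t-\tau(b)\|^2 .$$
Thus $g$ is a separator of degree $2$, size $\mathrm{poly}(s,1/\alpha)$ and slack $0$. Evaluating $\tau$ and projecting onto the cube take time $\mathrm{poly}(s)$. Theorem 2 completes the proof. ∎

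*Proof of Theorem 6(ii).* We use the symmetry of the Hessian of the Bayes risk, an argument in the tradition of Osband's principle [20, 10]. We do not assume that the loss is smooth.

**Step 1: two points of one level set.** Regard the derivative $J(b)$ of $\tau$ as a map into $\mathbf 1^\perp$, a subspace preserved by $A(b)$. Differentiating $A(b)\tau(b)=\frac\alpha s\mathbf 1$ gives
$$\frac{\partial\tau}{\partial b_{ij}}=\frac{1-\alpha}s\,(\tau_i+\tau_j)\,A(b)^{-1}(e_i-e_j).$$
All the $\tau_i$ are positive, so $J(b)$ is onto $\mathbf 1^\perp$.

Let $a$ have all entries $\frac12$. Let $b$ agree with $a$ except that $b_{12}=b_{23}=b_{31}=\frac34$. Then $\mathsf T(a)=\frac12I$ on $\mathbf 1^\perp$. Also $\mathsf T(b)=\mathsf T(a)+\Omega$, where $\Omega\ne0$ is antisymmetric and $\Omega\mathbf 1=0$. Hence $\tau(a)=\tau(b)=\mathbf 1/s$, and on $\mathbf 1^\perp$,
$$J(a)J(b)^+=A(a)^{-1}A(b)=I-\frac{2(1-\alpha)}{1+\alpha}\,\Omega .\tag{14}$$
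This matrix has a non-real eigenvalue.

Choose label distributions of full support with means $a$ and $b$. From now on, let $a,b$ denote these distributions, and view $\tau$ as a function on the simplex in affine coordinates. This multiplies both derivatives on the right by the same surjective linear map, so (14) still holds.

**Step 2: a surrogate forces real eigenvalues.** Suppose (13) holds. Let $w(r)$ be the gradient of the affine function $\pi\mapsto\mathbf E_\pi\psi(Y,r)$. Then $w(\tau(\pi))$ is a supergradient at $\pi$ of the concave function $\min_r\mathbf E_\pi\psi(Y,r)$.

By Alexandrov's theorem in its subgradient form [28, Theorem 13.51], for almost every interior $\pi$ there is a symmetric matrix $\mathsf H(\pi)$ with
$$w(\tau(\pi'))=w(\tau(\pi))-\mathsf H(\pi)(\pi'-\pi)+o(\|\pi'-\pi\|).$$
Call such a point *good*.

Let $\pi$ be good and $r=\tau(\pi)$. Composing with a local right inverse of $\tau$ through $\pi$ shows that $w$ is differentiable at $r$. The chain rule then gives $\mathsf H(\pi)=-Dw(r)J(\pi)$. Since $\mathsf H(\pi)$ is symmetric and $J(\pi)$ is onto, there is a symmetric $S(\pi)$ with
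$$-Dw(r)=J(\pi)^\top S(\pi).$$
Adding two instances of (13) gives
$$\langle w(\tau(\pi'))-w(\tau(\pi)),\ \pi'-\pi\rangle\le-\gamma\|\tau(\pi')-\tau(\pi)\|^2 ,$$
and hence $S(\pi)\succeq\gamma I$.

Since $\tau$ is a submersion, Fubini's theorem provides good points $a'$ and $b'$, arbitrarily close to $a$ and $b$, with $\tau(a')=\tau(b')$. For these points $S(a')J(a')=S(b')J(b')$, and so
$$J(a')J(b')^+=S(a')^{-1}S(b').$$
A product of two positive definite matrices has real eigenvalues. Letting $a'\to a$ and $b'\to b$ contradicts (14). ∎

## D Supplement to Section 5 (Computational Limits)

*Proof of Theorem 7.* Let $\mathcal Y=\{\pm e_1,\pm e_2\}\subset\mathbb R^2\cong\mathbb C$, let $\phi$ be the inclusion, and let $\mathcal P=\operatorname{conv}\mathcal Y$. We use statistics of the form
$$\tau(e^{-h+\mathrm i\vartheta})=R(h)\,e^{\mathrm i(\vartheta-\omega(h))},\qquad\tau(0)=0,$$
where $R$ and $\omega$ are smooth, $R>0$ and $R'<0$. Such a map is injective and has nonsingular derivative away from $0$.

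Suppose that, for some integers $l\ge1$ and $1\le\kappa\le q$,
$$R(h)=e^{-8l}\Big(1-\frac{h-2l}2\Big),\qquad\omega(h)=\pi\kappa(h-2l)\qquad\text{on }[2l,2l+1].\tag{15}$$
We first reduce LPN with $|S|\le\kappa$ to learning this statistic.

**Transforming the examples.** Put $\rho=e^{-1/\kappa}$ and $\theta=2\rho/(1+\rho)$. Given an LPN example $(x',y)$, form $x$ by changing each zero of $x'$ to a one, independently with probability $1-\theta$. The bits of $x$ are independent, and each takes both values with probability at least $1/4$. Also,
$$\mathbf E[(-1)^{x_i'}\mid x_i=0]=1,\qquad\mathbf E[(-1)^{x_i'}\mid x_i=1]=-\frac\theta{2-\theta}=-\rho .$$
With $j(x)=\sum_{i\in S}x_i$, it follows that $\mathbf E[y\mid x]=\frac12(-\rho)^{j(x)}$.

Output the label $ye_1$ with probability $2e^{-2l}$, and a uniform label otherwise. By (15),
$$b(x)=(-1)^{j(x)}e^{-2l-j(x)/\kappa}\,e_1,\qquad\tau(b(x))=e^{-8l}\Big(1-\frac{j(x)}{2\kappa}\Big)e_1 .$$
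This is a linear RSM in the features $(1,x/\sqrt q)/\sqrt2\in\mathbb R^{q+1}$, with
$$\|W^*\|_F^2\le2e^{-16l}\Big(1+\frac q{4\kappa}\Big)\le\frac q\kappa .$$

**Recovering $S$.** Run the learner with $\epsilon=(e^{-8l}/(4\kappa))^2/100$. If it succeeds, then by Markov's inequality, rounding its prediction gives $j(x)$ except with probability $1/100$. With any one bit of $x$ fixed, the error probability is at most $4/100$.

Draw a fresh $x$, and compare the rounded predictions with its $i$th bit set to $1$ and to $0$. Their difference equals $\mathbf 1(i\in S)$ with probability at least $0.92$. A majority vote over $O(\log q)$ trials for each $i$ recovers $S$ with high probability.

**Part (i).** Choose a smooth $R$ with $R'<0$, with $R(h)=1-h/2$ on $[0,1]$, and with $R(h+2)=e^{-8}R(h)$. Let $\chi$ be smooth, equal to $1$ on $[0,1]$, and supported in $(-\frac12,\frac32)$. Put
$$\omega(h)=\sum_{l\ge1}\pi2^l(h-2l)\,\chi(h-2l).$$
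Then (15) holds for every $l\ge1$ with $\kappa=2^l$.

As $h\to\infty$, the function $R$ and its first two derivatives are $O(e^{-4h})$, while $\omega'$ and $\omega''$ are $O(e^{h/2})$. The derivatives of order $i\in\{1,2\}$ of $(h,\vartheta)$ with respect to $b$ are $O(e^{ih})$. Hence
$$D^i\tau(b)=O(\|b\|^{4-3i/2})\qquad\text{for }i=0,1,2,$$
and $\tau$ is $C^2$ at the origin as well.

Pad the LPN instance with random bits so that $q=2^l$, and take $\kappa=q$. Then $B=1$, $p=q+1$ and $1/\epsilon=\mathrm{poly}(q)$. This proves (i).

**Part (ii).** Take $l=1$ and $\kappa=k$. Choose $R$ and $\omega$ satisfying (15), with $R(h)=e^{-h}$ and $\omega(h)=0$ outside $[1,10]$. Then $\tau$ is the identity near the origin, so it is regular. The reduction uses $p=q+1$, $B=\sqrt q$, and an $\epsilon$ that depends only on $k$. The learner runs in time $O_k(q^{3c/2})$, and the whole procedure runs in time $O_k(q^{3c/2+2})$. ∎
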